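\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Descend}{\textsc{Descend}}

\title{\LARGE\bf Approximate Power-to-Voltage Translation in DC Microgrids\\ with Arbitrary ZIP Loads in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secondary layer of an islanded DC microgrid (DCmG) must turn power references into voltages, and hence decide whether power-flow equations without a slack bus have a solution. When constant-power generation, constant-power consumption, and constant-current loads coexist, the set of realizable references can be non-convex. The general methods known to us then take time exponential in the number of buses or in the number of accuracy bits. We give a deterministic algorithm which, for every topology and all ZIP loads, either correctly reports that the references are not realizable or returns voltages with power mismatch at most $\eps$ at every bus. It uses $\beta^{O(\log\nu)}$ bit operations, where $\nu$ is the number of nodes and $\beta$ is the binary length of the input, $\eps$ included. Nothing is assumed about the loading or the distance to voltage collapse. In the same time, and up to the same tolerance, we globally minimize the tracking error in the maximum norm when there are no operational limits. We also solve the feasibility problem with limits, provided that the voltage limits are common to all buses, the loads consume at the upper limit, and generators can be curtailed to zero. In contrast, minimizing the Euclidean tracking error to such accuracy is NP-hard. The algorithm recursively eliminates a constant fraction of the nodes, and a zero-counting argument shows that each elimination has to be redone only polynomially many times.
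\end{abstract}

\section{Introduction}

In the hierarchical architecture of Nahata, La Bella, Scattolini, and Ferrari-Trecate \cite{source}, an Energy Management System (EMS) assigns powers to Distributed Generation Units (DGUs) whose primary controllers accept only voltages. A secondary layer bridges the two by minimizing the tracking error subject to the power-flow equations. It is shown in \cite{source} that this problem is feasible when operational limits are dropped, and a necessary condition is given for its optimal cost to be zero. Two questions are left without an answer. Can a given vector of references be realized? Is the problem with limits feasible?

Both are instances of the solvability problem for DC power flow. Sufficient conditions for solvability appear in \cite{simpson,taheri}, and necessary ones in \cite{sanchez,barabanov}. For constant-power loads of either sign, Jeeninga, De Persis, and van der Schaft \cite{jeeninga} give a complete characterization, in which the set of feasible demands is convex. Convex formulations are also available when there is no constant-power generation, or no constant-power consumption. The microgrid of \cite{source} belongs to none of these classes. Its DGUs generate prescribed powers, and its ZIP (constant impedance, current, and power) loads consume both constant currents and constant powers.

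What survives in the general case is monotonicity. Matveev et al.\ \cite{matveev} use it to characterize solvability through one trajectory of a differential equation, and monotone fixed-point iterations are studied in \cite{dvijotham,taheri}. Such iterations slow down near voltage collapse. Even the scalar iteration $V\mapsto2-(1+\eps)/V$ needs on the order of $\eps^{-1/2}$ steps to pass the point $V=1$, which is exponential in the length of the data. Methods of real algebraic geometry \cite{bpr} are exponential in the number of buses. To our knowledge, no better worst-case bound was available for general ZIP loads. There were also reasons to expect hardness. AC feasibility with limits is NP-hard \cite{bienstock,lehmann}, and so is computing the least fixed point of a general monotone function \cite{tarski}.

\subsection{Main Contributions}

We show that DC power flow with arbitrary ZIP loads can be solved to tolerance $\eps$ in time quasi-polynomial in the size of the network and in $\log(1/\eps)$ (Theorem \ref{thm:main}). For the secondary layer, this has the following consequences, each up to a power mismatch of $\eps$.
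\begin{itemize}
\item \textit{Realizability}: Without operational limits, one can decide whether the EMS references are realizable and, if so, compute voltages for them (Corollary \ref{cor:real}).
\item \textit{Optimal tracking}: Without operational limits, the tracking error can be globally minimized in the maximum norm (Corollary \ref{cor:max}). With the Euclidean norm used in \cite{source}, the same task is NP-hard (Proposition \ref{prop:hard}).
\item \textit{Operational limits}: Feasibility can be decided when the voltage limits are common, the loads consume at the upper limit, and each DGU's power range contains zero (Corollary \ref{cor:lim}).
\end{itemize}

Newton's method has been analyzed in depth for monotone polynomial systems with nonnegative coefficients \cite{esparza,stewart}. That theory depends on convexity along nonnegative directions, which is absent here. We use instead the fact that each nonlinearity depends on a single voltage. After some nodes are eliminated, this property persists in a weaker form: the diagonal of the Jacobian is arbitrary, while the off-diagonal entries are nearly constant in relative terms on a complex polydisc. This weaker property is preserved by further eliminations.

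Several ingredients come from earlier work. The order argument in Lemma \ref{lem:sub} is standard; see \cite{matveev,dvijotham}. Repeated elimination of a strongly diagonally dominant subset is the idea behind the linear solvers of Kyng et al.\ \cite{kyng}. The count of sign changes in the Appendix is a discrete version of P\'olya's factorization of differential operators \cite{polya}. Upper limits are released as in Chandrasekaran's method \cite{chandra}. The new parts are the nonlinear elimination (Lemma \ref{lem:elim}) and the bound on how often it must be repeated (Lemma \ref{lem:count}).

Section \ref{sec:model} describes the DCmG. Section \ref{sec:secondary} states the main theorem and applies it to the secondary layer. The algorithm is developed in Section \ref{sec:alg}, and Section \ref{sec:concl} lists what remains open.

\subsection{Preliminaries and notation}

\textit{Vectors and matrices:} Inequalities and absolute values are entrywise. The diagonal matrix with diagonal $x$ is $[x]$, the all-ones vector is $\one$, and $x_{-i}$ is $x$ without its $i$th entry. Subscripts by index sets denote subvectors and submatrices. We write $\mathbb D$ for the open unit disc in $\mathbb C$.

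\textit{Complexity:} All data are rationals written in binary. Their total length is $\beta$, which includes the tolerance $\eps\in(0,1)$. Time is measured in bit operations. We use the facts that linear programming and real root isolation for univariate polynomials take polynomial time.

\section{DC microgrid structure and power-flow equations}\label{sec:model}

\textit{Network and loads:} We use the model of \cite{source}, with $n\ge1$ DGU buses and $m\ge1$ load buses. The admittance matrix $Y$ is the weighted Laplacian of the lines. The diagonal matrices $R_G\ge0$ and $Y_L\ge0$ contain the filter resistances and the load conductances. The constant-current and constant-power demands $\bar I_L,\bar P_L$ may have any sign, so a photovoltaic unit tracking its maximum power point can be treated as a load. With $I_G=Y_{GG}V_G+Y_{GL}V_L$, the power-flow equations are
\begin{align}
f_G&:=[V_G]I_G+[I_G]R_GI_G-P_G=0,\label{eq:fG}\\
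f_L&:=Y_{LG}V_G+(Y_{LL}+Y_L)V_L+\bar I_L+[V_L]^{-1}\bar P_L=0.\label{eq:fL}
\end{align}

\begin{assum}\label{ass}
The network is connected and $Y_L\ne0$.
\end{assum}

An \textit{operating point} is a solution $(V,P_G)$ of \eqref{eq:fG}--\eqref{eq:fL} with $V>0$. A reference $\bar P_G$ is \textit{realizable} if some operating point has $P_G=\bar P_G$. A pair $(V,P_G)$ with $V>0$ is an \textit{$\eps$-solution} if $\|f_G\|_\infty\le\eps$ and $\|[V_L]f_L\|_\infty\le\eps$. It is then an exact operating point once each entry of $P_G$ and $\bar P_L$ is changed by at most $\eps$.

\begin{remark}\textbf{(Non-convexity).}
Join two DGUs with $R_G=0$ by unit conductances to one load with $\bar I_L=Y_L=1$ and $\bar P_L=0$. Let $v$ be the load voltage and $j$ the current into the second DGU. Then $P_{G,1}=(j+1+v)(j+1+2v)$ and $P_{G,2}=-j(v-j)$. Every reference $(P,0)$ with $P>1$ is realizable. However, $P_{G,2}=-q<0$ forces $j>0$ and $v\ge2\sqrt q$, so that $P_{G,1}\ge1+6\sqrt q$. The realizable set is therefore not convex.
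\end{remark}

\textit{Extended network:} For each DGU $i$ with $R_{G,i}>0$, add an \textit{internal node} $i'$, joined to bus $i$ by the conductance $1/R_{G,i}$. We then call bus $i$ a \textit{junction}. The extended network has $\nu\le2n+m$ nodes, with voltages $U$. Let $A$ be its Laplacian plus the load conductances, so that $A\succ0$ by Assumption \ref{ass}. Define
\begin{equation}\label{eq:F}
F(U)=AU+b-[U]^{-1}p .
\end{equation}
At load buses, $b=\bar I_L$ and $p=-\bar P_L$. Elsewhere $b=0$. At junctions $p=0$, while $p$ equals the DGU reference at internal nodes and at DGU buses with $R_{G,i}=0$. A positive zero of $F$ gives an operating point with $P_G=\bar P_G$. We call $U>0$ a \textit{subsolution} if $F(U)\le0$.

\begin{lemma}\label{lem:sub}\textbf{(Subsolutions).}
Every operating point with $P_G\le\bar P_G$ extends to a subsolution with $U_{i'}\ge V_i/2$ at the internal nodes. If a subsolution exists, there is a greatest one, and it is a zero of $F$. In particular, $\bar P_G$ is realizable if and only if some operating point has $P_G\le\bar P_G$.
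\end{lemma}

\begin{proof}
Let $E_i=V_i+R_{G,i}I_{G,i}$. Then $P_{G,i}=E_i(E_i-V_i)/R_{G,i}$, which is unchanged when $E_i$ is replaced by $V_i-E_i$. Setting $U_{i'}=\max\{E_i,V_i-E_i\}$ proves the first claim.

Subsolutions satisfy $U^TAU+b^TU\le\one^Tp$, so they are bounded. They are closed under entrywise maxima, because $F_i$ is nonincreasing in $U_j$ for $j\ne i$. Those above a given subsolution form a compact set, on which a maximizer of $\one^TU$ is the greatest subsolution. If $F_i<0$ at that point, $U_i$ could be increased. Hence $F=0$ there.
\end{proof}

\section{Secondary control based on power-flow equations}\label{sec:secondary}

Our main result requires only the sign pattern of $A$.

\begin{theorem}\label{thm:main}\textbf{(Quasi-polynomial power flow).}
Let $F$ be given by \eqref{eq:F}, where $A$ is any $\nu\times\nu$ matrix with nonpositive off-diagonal entries, $\nu\ge2$, and $b,p$ are arbitrary. Given $0<U^{min}\le U^{max}$ and $\eps$, let
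\[
\mathcal S=\{U:\ U^{min}\le U\le U^{max},\ F(U)\le0\}.
\]
There is a deterministic algorithm that runs in time $\beta^{O(\log\nu)}$ and either correctly reports that $\mathcal S$ is empty, or returns a rational $\hat U\in[U^{min},U^{max}]$ such that
\begin{enumerate}
\item $\hat U\ge U$ for every $U\in\mathcal S$;
\item $F(\hat U)\le\eps\one$, and $F_i(\hat U)\ge0$ whenever $\hat U_i<U_i^{max}$.
\end{enumerate}
\end{theorem}

The proof occupies Section \ref{sec:alg}. We first draw the consequences for the DCmG of Section \ref{sec:model}.

\begin{corollary}\label{cor:real}\textbf{(Realizability).}
In time $\beta^{O(\log\nu)}$, one can either correctly report that $\bar P_G$ is not realizable, or compute an $\eps$-solution $(\hat V,\bar P_G)$. In the latter case, $\hat V\ge V$ for every operating point with $P_G\le\bar P_G$.
\end{corollary}

\begin{proof}
At nodes other than junctions, replace every zero entry of $p$ by $\eps/2$, and call the resulting map $F^+$. Subsolutions of $F$ are subsolutions of $F^+$. Since the least eigenvalue of $A$ is at least $2^{-\poly(\beta)}$, we can compute $U^{max}\le2^{\poly(\beta)}\one$ strictly exceeding every $U>0$ with $F^+(U)\le\one$.

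A positive zero of $F^+$ satisfies $U_i=|p_i|/|(AU+b)_i|$ away from junctions, and $U_i\ge U_{i'}/(R_{G,i}A_{ii})$ at junctions. We can therefore compute $U^{min}\ge2^{-\poly(\beta)}\one$ below all such zeros.

Apply Theorem \ref{thm:main} to $F^+$ with tolerance $\eps'=\eps2^{-\poly(\beta)}$. If $F$ has a subsolution, the greatest subsolution of $F^+$ dominates it and lies in the box, by Lemma \ref{lem:sub}. This justifies both the negative answer and the domination claim. A returned point satisfies $\hat U<U^{max}$, hence $0\le F^+(\hat U)\le\eps'\one$. All power mismatches are thus at most $\eps/2+2^{\poly(\beta)}\eps'\le\eps$.
\end{proof}

The Secondary Power Flow (\textbf{SPF}) problem of \cite{source} minimizes $\|P_G-\bar P_G\|_2$ over all operating points. Let $J_2$ be its infimum, and let $J_\infty$ be the infimum for the maximum norm.

\begin{corollary}\label{cor:max}\textbf{(Optimal tracking in the maximum norm).}
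In time $\beta^{O(\log\nu)}$, one can compute an $\eps$-solution with $\|P_G-\bar P_G\|_\infty\le J_\infty+\eps$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:sub}, $\bar P_G+\tau\one$ is realizable for every $\tau>J_\infty$. Hence, if Corollary \ref{cor:real} rejects this reference, then $\tau\le J_\infty$. Doubling and bisection on $\tau\ge0$ give the result, provided that $J_\infty\le2^{\poly(\beta)}$. To see this bound, take $V_G=\alpha\one$ and
\[
V_L=(Y_{LL}+Y_L)^{-1}\big(-\alpha Y_{LG}\one-|\bar I_L|-|\bar P_L|\big).
\]
The coefficient of $\alpha$ is a positive vector because the network is connected. So $V_L\ge\one$ for some $\alpha\le2^{\poly(\beta)}$, and then $f_L\le0$. With $U_{i'}=\alpha+R_{G,i}|I_{G,i}|$, this is a subsolution for some $\tau\le2^{\poly(\beta)}$.
\end{proof}

The choice of norm matters.

\begin{proposition}\label{prop:hard}\textbf{(Hardness of SPF).}
Given a DCmG, a reference, and rationals $J$ and $\eps$, it is NP-hard to distinguish the case $J_2^2\le J$ from the case in which every $\eps$-solution has $\|P_G-\bar P_G\|_2^2\ge J+\eps$. The instances used have $R_G=0$ and constant-power demands of both signs.
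\end{proposition}

\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

The Secondary Constrained Power Flow (\textbf{SCPF}) problem adds limits on $V$ and $P_G$.

\begin{corollary}\label{cor:lim}\textbf{(Operational limits).}
Let $0<V^{min}\le V^{max}$ be limits common to all buses, and suppose that every load draws a nonnegative current at $V^{max}$. In time $\beta^{O(\log\nu)}$, one can either correctly report that no operating point within these limits has $P_G\le\bar P_G$, or compute an $\eps$-solution within the limits such that
\[
\min\{\bar P_{G,i},0\}\le P_{G,i}\le\bar P_{G,i},\qquad P_{G,i}=\bar P_{G,i}\ \text{ unless }V_i=V^{max}.
\]
If $P_G^{min}\le0\le P_G^{max}$, the choice $\bar P_G=P_G^{max}$ therefore either shows that \textbf{SCPF} is infeasible or gives an $\eps$-solution satisfying all its limits.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with tolerance $\eps'=\eps2^{-\poly(\beta)}$ and with the given limits at the buses. At internal nodes, use the lower limit $V^{min}/2$ and an upper limit so large that $F_{i'}>1$ there. Lemma \ref{lem:sub} justifies the negative answer.

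Otherwise, $0\le F_i(\hat U)\le\eps'$ at all internal nodes and at all buses below $V^{max}$. A bus at $V^{max}$ sends a nonnegative current into the lines. If it is a load bus, this gives $0\le F_i(\hat U)\le\eps'$ again. If it is a DGU bus, then $I_{G,i}\ge0$, so its power $P_i=V_iI_{G,i}+R_{G,i}I_{G,i}^2$ is nonnegative. This expression is increasing in $I_{G,i}\ge0$, so $F(\hat U)\le\eps'\one$ gives $P_i\le\bar P_{G,i}+\eps$. Set $P_{G,i}=\min\{P_i,\bar P_{G,i}\}$ at these DGUs and $P_{G,i}=\bar P_{G,i}$ at the others.
\end{proof}

\section{Recursive solution of the power-flow equations}\label{sec:alg}

The algorithm lowers the voltages along a path on which the currents $F_i$ of the moving nodes stay positive. Such a path cannot pass below a subsolution. To make long moves, it keeps a constant fraction of the nodes at equilibrium and treats the others recursively. It may add a small \textit{slack} to any equation, which removes all degeneracies. In the local coordinates used below, increasing $x_i$ corresponds to lowering a voltage.

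\subsection{Admissible maps}

Fix powers of two $M\ge1$, $\Lambda\ge\max\{\nu,16\}$, and $\delta$ such that
\begin{equation}\label{eq:par}
\delta\le\kappa:=\frac1{1024\Lambda},\qquad M/\delta\le2^\Lambda .
\end{equation}
All implied constants are absolute. For $N\le\nu$, a holomorphic map $H:\mathbb D^N\to\mathbb C^N$ that is real at real points is \textit{admissible} if, for all $x,x'\in\mathbb D^N$,
\begin{itemize}
\item[(A1)] $|H_i(x)-H_i(x')|\le M$ for all $i$;
\item[(A2)] $w_{ij}:=\partial_jH_i(0)\ge0$ and $|\partial_jH_i(x)-w_{ij}|\le w_{ij}/2$ for all $i\ne j$;
\item[(A3)] $H(0)\ge0$.
\end{itemize}
Set $w_{ii}=0$. Cauchy's estimate gives $|\partial_jH_i|\le2M$ when $\|x\|_\infty\le1/2$. The Schwarz lemma improves (A2) to
\begin{equation}\label{eq:schwarz}
|\partial_jH_i(x)-w_{ij}|\le\|x\|_\infty w_{ij}/2\qquad(i\ne j).
\end{equation}
If $x_i=x_i'=\xi$, then (A2) gives
\begin{equation}\label{eq:input}
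\Big|H_i(x)-H_i(x')-\sum_jw_{ij}(x_j-x_j')\Big|\le\frac12\sum_jw_{ij}|x_j-x_j'| .
\end{equation}
Applying Cauchy's estimate in $\xi$, we obtain for $|\xi|\le1/2$
\begin{equation}\label{eq:diag}
|\partial_iH_i(x)-\partial_iH_i(x')|\le\sum_jw_{ij}|x_j-x_j'| .
\end{equation}

For $g(z)=\sum_kg_k(z-s)^k$ holomorphic in $\mathbb D$, real on the real axis, and $s\in[0,\kappa]$, define the \textit{linear radius}
\[
\rho(g,s)=\min\Big\{\kappa,\ \inf_{k\ge1}\tfrac13(g_0/|g_k|)^{1/k}\Big\}\quad\text{if }g_0>0,
\]
and $\rho(g,s)=0$ otherwise. If $g_0>0$, then
\begin{equation}\label{eq:rho}
|g(z)-g_0|\le\frac{g_0}2\,\frac{|z-s|}{\rho(g,s)}\qquad\text{for }|z-s|\le\rho(g,s).
\end{equation}
Conversely, if $g_0>0$ and $|g-g_0|\le g_0$ on a disc of radius $r\le\kappa$ about $s$, then $\rho(g,s)\ge r/3$.

The next lemma says that a node cannot often move by a noticeable fraction of its linear radius, although its equation keeps changing as its neighbors move.

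\begin{lemma}\label{lem:count}\textbf{(Counting nonlinear moves).}
Let $\psi_0,\dots,\psi_T$ be holomorphic in $\mathbb D$ and real on the real axis, with $|\psi_t-\psi_t(0)|\le M$. Let $0\le s_0<\dots<s_T\le\kappa$, and suppose that, for $t<T$,
\[
u_t:=\psi_t(s_{t+1})-\psi_t(s_t)\ge\delta/2,\qquad|\psi_{t+1}-\psi_t|\le6u_t\ \text{ on }\mathbb D .
\]
Then, for $\gamma\in(0,1]$, only $O(\Lambda^5/\gamma)$ indices $t<T$ satisfy $s_{t+1}-s_t\ge\gamma\rho(\psi_t',s_t)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:count}.
\end{proof}

\subsection{The recursive procedure}

The procedure $\Descend(H)$ returns a point $x$, a slack vector $c$, and one of the labels \textit{exit} and \textit{solved}. If $N=0$, it returns \textit{solved}. Otherwise, it starts from $x=0$ and $c=\delta\one$ and performs rounds. At the start of each round, $x\in[0,\kappa)^N$ and $H(x)+c\ge\delta\one$.

\medskip\noindent\textit{Step 1 (probe).} Let $\varphi_i(\xi)=H_i(\xi,x_{-i})+c_i$. For each $i$, find $s_i\in[x_i,\kappa]$ such that $\varphi_i\ge\delta/8$ on $[x_i,s_i]$, and either $s_i=\kappa$ or $\varphi_i(s_i)\le\delta/4$. By (A2), $H+c\ge\delta\one/8$ on the segment from $x$ to $s$. If some $s_i=\kappa$, return $(s,c)$ with \textit{exit}.

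\medskip\noindent\textit{Step 2 (test).} Let
\[
a_i=-\varphi_i'(s_i),\qquad\rho_i=\rho(-\varphi_i',s_i),\qquad\pi_i=\delta+\sum_jw_{ij}(s_j-x_j).
\]
Establish one of two overlapping alternatives. The first is that $\pi_i\ge\kappa a_i\rho_i/2$ for some $i$; in that case, set $d=0$ and go to Step 4. The second is
\begin{equation}\label{eq:test}
\pi_i\le\kappa a_i\rho_i\quad\text{for all }i.
\end{equation}

\medskip\noindent\textit{Step 3 (long move).} Apply Lemma \ref{lem:dich} below. In case (a), take the vector $d$ it provides. In case (b), form the map $H'$ of Lemma \ref{lem:elim}, on a smaller index set $K$, and call $\Descend(H')$. If the result is $(y,c')$, set $d=d(1,y)$ and add $c'$ to $c_K$.

\medskip\noindent\textit{Step 4 (rounding).} Replace $x$ by a dyadic point with $O(\Lambda)$ bits between $s+d$ and $s+d+\delta\one/(2M)$, and add $2\delta\one$ to $c$. If a recursive call in this round returned \textit{solved}, return $(x,c)$ with \textit{solved}. Otherwise, if $\|x\|_\infty\ge\kappa$, return $(x,c)$ with \textit{exit}. Otherwise, start a new round.

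\subsection{Long moves and elimination}

Throughout this subsection, \eqref{eq:test} holds, so $a_i,\rho_i>0$. Define
\[
W_{ij}=\frac{w_{ij}}{a_i},\qquad e_i=\frac{H_i(s)+c_i}{a_i}>0,\qquad
\|d\|_*=\max_i\frac{\max\{|d_i|,(W|d|)_i\}}{\rho_i}.
\]
The norm $\|\cdot\|_*$ is monotone in $|d|$, and $\|d\|_\infty\le\kappa\|d\|_*$. Define the remainder $\Delta$ by
\[
[a]^{-1}\big(H(s+d)+c\big)=e+(W-I)d+\Delta(d).
\]
Then $\Delta(0)=0$, and its Jacobian satisfies
\begin{equation}\label{eq:lin}
|D\Delta(d)|\le\kappa(I+W)\qquad\text{for all complex $d$ with }\|d\|_*\le\kappa .
\end{equation}
For the off-diagonal entries, this follows from \eqref{eq:schwarz} and $\|s+d\|_\infty\le2\kappa$. For the diagonal ones, \eqref{eq:diag}, \eqref{eq:rho}, and \eqref{eq:test} give
\[
|\partial_iH_i(s+d)+a_i|\le\frac{\kappa a_i}2+\sum_jw_{ij}(|d_j|+s_j-x_j)\le\frac{\kappa a_i}2+2\kappa a_i\rho_i\le\kappa a_i .
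\]

\begin{lemma}\label{lem:dich}\textbf{(Move or eliminate).}
One can find one of the following:
\begin{itemize}
\item[(a)] a vector $d\ge0$ with $\kappa/128\le\|d\|_*\le\kappa$ such that $H+c\ge0$ on the segment from $s$ to $s+d$;
\item[(b)] a vector $v>0$ and an index set $Q$ with $|Q|\ge N/16$ such that
\[
\|v\|_*\le\kappa/64,\qquad e\le8v,\qquad W_{QQ}v_Q\le v_Q/2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take a rational matrix $\hat W\ge W$ with zero diagonal and $(\hat W-W)\one\le e/2$. Take a rational vector $\hat e\in[e/4,e/2]$.

Suppose that $d\ge0$, $\|d\|_*\le\kappa$, and $2d\le\hat e+\hat Wd$. Then $2d\le e+Wd$. By \eqref{eq:lin}, for $\tau\in[0,1]$,
\[
[a]^{-1}\big(H(s+\tau d)+c\big)\ge e+\tau\big((1-\kappa)Wd-(1+\kappa)d\big)\ge e+\tau(1-\kappa)(Wd-2d)\ge0 .
\]
For (a), it is thus enough to find such a $d$ with $\|d\|_*\ge\kappa/128$.

Use linear programming to look for $d\ge0$, $d\ne0$, with $\hat Wd\ge2d$. If one exists, scaling it gives (a). If none exists, the Perron--Frobenius theorem shows that $\hat W$ has spectral radius below $2$. Then $v=(2I-\hat W)^{-1}\hat e$ satisfies $v\ge\hat e/2\ge e/8$ and $\hat Wv\le2v$. By estimating its norm, we establish either $\|v\|_*\ge\kappa/128$ or $\|v\|_*\le\kappa/64$. In the first case, a multiple $tv$ with $t\le1$ gives (a).

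In the second case, the matrix $P_{ij}=\hat W_{ij}v_j/v_i$ has row sums at most $2$. Color the indices one at a time with eight colors. Give $i$ the color that minimizes the sum of $P_{ij}+P_{ji}$ over the earlier indices $j$ of that color. The sum of $P_{ij}$ over all ordered pairs of equal color is then at most $N/4$. Hence at least $N/2$ indices $i$ have $\sum_jP_{ij}\le1/2$, where $j$ ranges over the color class of $i$. At least $N/16$ of these indices share a color, and they form $Q$.
\end{proof}

In case (b), let $K$ be the complement of $Q$, and let $\Gamma=(I-W_{QQ})^{-1}=\sum_kW_{QQ}^k$. Since $\Gamma v_Q\le2v_Q$, we have $\Gamma_{kk}\le2$. The entry $\Gamma_{ij}$ is the total weight of the walks from $i$ to $j$. Splitting those that visit $k$ at their first visit gives the classical inequality $\Gamma_{ik}\Gamma_{kj}\le\Gamma_{kk}\Gamma_{ij}$. Summing over $k$, we get
\begin{equation}\label{eq:green}
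\Gamma(I+W_{QQ})\Gamma\le2\Gamma^2\le4N\Gamma .
\end{equation}

Define $h^0\in\mathbb R^N$ by $h^0_Q=\Gamma e_Q$ and $h^0_K=0$. For $j\in K$, define $h^j\in\mathbb R^N$ by letting $h^j_Q=\Gamma W_{Qj}$ and letting $h^j_K$ be the $j$th unit vector. Choose rationals $r_j$ with
\[
\frac\kappa{8N}\le r_j\|h^j\|_*\le\frac\kappa{4N},\qquad\text{and put}\quad\mu=h^0+\sum_{j\in K}r_jh^j>0 .
\]
Since $h^0\le16v$, we have $\|\mu\|_*\le\kappa/2$.

\begin{lemma}\label{lem:elim}\textbf{(Elimination).}
For $|\tau|<3/2$ and $y\in\mathbb D^K$, there is a unique $d=d(\tau,y)$ with $|d|\le2\mu$ such that
\begin{equation}\label{eq:impl}
d_K=[r]y,\qquad H_Q(s+d)+c_Q=(1-\tau)\big(H_Q(s)+c_Q\big).
\end{equation}
It is holomorphic and real at real points. Moreover:
\begin{enumerate}
\item $H+c\ge0$ along the path $s+d(\tau,0)$, $\tau\in[0,1]$, which starts at $s$.
\item The map $H'(y)=H_K(s+d(1,y))+c_K$ is admissible, with the same $M$.
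\item For real $y\ge0$, we have $d(1,y)\ge0$. If also $\|y\|_\infty\ge\kappa$, then $\|d(1,y)\|_*\ge\kappa^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $d_K=[r]y$, equation \eqref{eq:impl} is the fixed-point equation
\begin{equation}\label{eq:fix}
d_Q=\Gamma\big(\tau e_Q+W_{QK}d_K+\Delta_Q(d)\big).
\end{equation}
Note that $\mu_Q=\Gamma(e_Q+W_{QK}r)$, so \eqref{eq:green} gives $\Gamma(I+W_{QQ})\mu_Q\le4N\mu_Q$. For $|d_Q|\le2\mu_Q$, the bound \eqref{eq:lin} applies and yields $|\Gamma\Delta_Q(d)|\le\kappa(8N+1)\mu_Q$. Thus \eqref{eq:fix} maps this polydisc into itself. In the norm $\max_{i\in Q}|d_i|/\mu_i$, it is a contraction with factor $4N\kappa\le1/256$. The fixed point is a uniform limit of holomorphic iterates that are real at real points, and $d(0,0)=0$.

Let $X=\partial\Delta_Q/\partial d_Q$. By \eqref{eq:lin} and \eqref{eq:green}, $|(\Gamma X)^k\Gamma|\le(4N\kappa)^k\Gamma$ for all $k$. Hence $\tilde\Gamma=(I-W_{QQ}-X)^{-1}$ satisfies $|\tilde\Gamma-\Gamma|\le\Gamma/255$. Differentiating \eqref{eq:fix} gives
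\[
\partial_\tau d_Q=\tilde\Gamma e_Q,\qquad\partial_{y_j}d_Q=r_j\tilde\Gamma(W_{Qj}+\partial_j\Delta_Q).
\]
Therefore, entrywise,
\begin{equation}\label{eq:der}
|\partial_\tau d-h^0|\le h^0/100,\qquad|\partial_{y_j}d-r_jh^j|\le r_jh^j/100 .
\end{equation}

Along the path in statement 1, $d_Q$ is nondecreasing and $d_K=0$. So $H_K$ is nondecreasing, while $H_Q+c_Q\ge0$ by \eqref{eq:impl}. This proves statement 1, as well as (A3) for $H'$.

Property (A1) is inherited from $H$. For distinct $i,j\in K$, we have $\partial_{y_j}d_i=0$, and so
\[
\partial_jH_i'=\sum_{k\ne i}\partial_kH_i\cdot\partial_{y_j}d_k .
\]
By \eqref{eq:schwarz} and \eqref{eq:der}, each term equals the nonnegative constant $w_{ik}r_jh^j_k$ up to a relative error of $1/50$. The same is then true of the sum, which gives (A2).

Finally, \eqref{eq:der} gives $d(1,y)\ge0.99\sum_jy_jr_jh^j$ for $y\ge0$. If some $y_j\ge\kappa$, the norm of this vector is at least $0.99\kappa^2/(8N)\ge\kappa^3$.
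\end{proof}

\subsection{Correctness and complexity}

\begin{proposition}\label{prop:descend}\textbf{(Output of the recursion).}
For admissible $H$, the procedure $\Descend(H)$ stops after $\Lambda^{O(\log\nu)}$ rounds, including those of its recursive calls. Its output satisfies:
\begin{enumerate}
\item $0\le c\le\delta\Lambda^{O(\log\nu)}\one$;
\item a continuous path in $[0,3\kappa]^N$ joins $0$ to $x$, and $H+c\ge0$ along it;
\item $\|x\|_\infty\ge\kappa$ if the label is exit, and $H(x)+c\le4N^2\delta\one$ if it is solved.
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on $N$. Slacks never decrease, so the pieces of the path can be concatenated. Step 1 supplies a segment. In Step 3, the path is either the segment of Lemma \ref{lem:dich}(a), or the path of Lemma \ref{lem:elim} followed by the image under $y\mapsto s+d(1,y)$ of the path from the recursive call. On this image, $H_Q+c_Q=0$.

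Rounding lowers each $H_i$ by at most $\delta$ and raises it by at most $N\delta$. The added slack thus restores $H(x)+c\ge\delta\one$. After a solved recursive call, the residual is at most $4(N-1)^2\delta+(N+2)\delta\le4N^2\delta$. This proves statements 2 and 3, once termination is known.

Consider two consecutive rounds whose probes do not exit, and mark the second by a superscript $+$. Here $x,c,x^+,c^+$ are the values at the start of the rounds. We have $s^+\ge x^+\ge s+d\ge s\ge x$. Define
\[
\omega_i=\sum_jw_{ij}(x_j^+-x_j)+c_i^+-c_i\ge2\delta,\qquad u_i=\varphi_i(s_i)-\varphi_i(s_i^+).
\]
By \eqref{eq:input}, $|\varphi_i^+-\varphi_i-\omega_i|\le\omega_i/2$ on $\mathbb D$. Both $\varphi_i(s_i)$ and $\varphi_i^+(s_i^+)$ lie in $[\delta/8,\delta/4]$. Consequently,
\begin{equation}\label{eq:u}
u_i\ge\omega_i/2-\delta/8\ge\omega_i/4\ge\delta/2,\qquad|\varphi_i^+-\varphi_i|\le6u_i .
\end{equation}
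In particular, $s_i^+>s_i$. For each $i$, the successive functions $-\varphi_i$ and points $s_i$ therefore satisfy the hypotheses of Lemma \ref{lem:count}.

Let $\gamma=\kappa^3/8$. We claim that $s_i^+-s_i\ge\gamma\rho_i$ for some $i$. Suppose not. Then $a_i,\rho_i>0$ for all $i$, and \eqref{eq:rho} gives $u_i\le\frac32\gamma a_i\rho_i$. By \eqref{eq:u},
\[
\pi_i+\sum_jw_{ij}d_j\le\omega_i\le6\gamma a_i\rho_i,\qquad d_i\le s_i^+-s_i<\gamma\rho_i .
\]
The first alternative of Step 2 is thus false, so Step 3 was performed, and $\|d\|_*\le6\gamma<\kappa^3$. This contradicts Lemma \ref{lem:dich}(a) or Lemma \ref{lem:elim}, since a recursive call in a round that is not the last must have returned \textit{exit}.

By Lemma \ref{lem:count}, a call has $O(N\Lambda^5/\gamma)=O(\Lambda^9)$ rounds of its own. Each round makes at most one recursive call, with $|K|\le15N/16$, so the depth is $O(\log\nu)$. This bounds the total number of rounds. Each call adds an initial slack $\delta$ and each round adds $2\delta$, which gives statement 1.
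\end{proof}

\begin{lemma}\label{lem:bits}\textbf{(Finite precision).}
Suppose that $H$ can be evaluated to $q$ bits, at points with $\|x\|_\infty\le1/2$, in time $\poly(q,\Lambda)$. Then $\Descend(H)$ can be run in time $\Lambda^{O(\log\nu)}$.
\end{lemma}

\begin{proof}
Apply the trapezoidal rule to Cauchy's integral. With $\poly(\Lambda)$ evaluations to $\poly(\Lambda)$ bits, it gives the first $O(\Lambda)$ Taylor coefficients of $H_i$ along any coordinate, to $\poly(\Lambda)$ bits.

For Step 1, approximate $\varphi_i$ within $\delta/64$ on $[0,\kappa]$ by a rational polynomial of degree $2\Lambda$. Find the first point after $x_i$ at which this polynomial equals $3\delta/16$. Let $s_i\ge x_i$ approximate that point from below within $\delta/(128M)$. If there is no such point, set $s_i=\kappa$.

For Step 2, the first alternative holds if some $a_i\le\delta$. If $a_i\ge\delta/2$, Cauchy's estimate shows that only the indices $k=O(\Lambda)$ matter in the definition of $\rho_i$. So $a_i$, $\rho_i$, and $\pi_i$ can be approximated well enough to establish one alternative.

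In Step 3, \eqref{eq:test} gives $\delta\le a_i\le2M$ and $\rho_i\ge\delta/(2M)$, while Step 1 gives $e_i\ge\delta/(16M)$. In case (b), $\Gamma_{ij}\le h_i^0/e_j$. Hence the entries of $W$ and $\Gamma$ are at most $2^{O(\Lambda)}$, and those of $r$ and $\mu$ lie between $2^{-O(\Lambda)}$ and $1$. The choices of $\hat W$, $\hat e$, and $r$, and the norm estimates, therefore need the data only to absolute accuracy $2^{-O(\Lambda)}$. The rest of Lemma \ref{lem:dich} is polynomial-time rational arithmetic.

It remains to evaluate $d(1,y)$ and $H'(y)$. For $\tau=1$, iteration \eqref{eq:fix} reads
\[
d_Q\leftarrow d_Q+\Gamma[a_Q]^{-1}\big(H_Q(s+d)+c_Q\big).
\]
Replace $\Gamma[a_Q]^{-1}$ by a fixed rational approximation with $O(\Lambda)$ bits. The iteration keeps its fixed point and still contracts with factor at most $1/2$. It maps the polydisc $|d_Q|\le2\mu_Q$ into $|d_Q|\le\frac32\mu_Q$, which leaves room for rounding. Thus $q$ bits of $d(1,y)$ and $H'(y)$ require $O(q+\Lambda)$ evaluations of $H$ to $q+O(\Lambda)$ bits, all at points with $\|x\|_\infty\le1/2$.

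At depth $O(\log\nu)$, an evaluation to $\poly(\Lambda)$ bits therefore costs $\Lambda^{O(\log\nu)}$. Proposition \ref{prop:descend} bounds the number of rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We maintain a point $U$, a set $\mathcal F$ of free nodes, and slacks $\bar c_i\ge0$ such that
\[
U_i=U_i^{max}\quad(i\notin\mathcal F),\qquad F_i(U)-\eps/2+\bar c_i\ge0\quad(i\in\mathcal F).
\]
Initially, $U=U^{max}$, $\mathcal F=\emptyset$, and $\bar c=0$.

A \textit{phase} starts by adding to $\mathcal F$ every node outside it with $F_i(U)>\eps$. If there is no such node, we return $\hat U=U$. Otherwise, we call $\Descend$ on
\[
H_i(x)=F_i\big(U-[U]x/2\big)-\eps/2+\bar c_i,\qquad i\in\mathcal F,
\]
where $x_j=0$ for $j\notin\mathcal F$. We then replace $U$ by $U-[U]x/2$ and add the returned slack to $\bar c$. If some $U_i<U_i^{min}$, we report that $\mathcal S$ is empty. Otherwise, we repeat the call after \textit{exit}, and start a new phase after \textit{solved}.

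Each such $H$ is admissible for one common $M=2^{O(\beta)}$, since its off-diagonal derivatives are the constants $-A_{ij}U_j/2\ge0$. There are at most $\nu$ phases that make calls. Each exit multiplies some $U_i$ by at most $1-\kappa/2$, so there are $O(\nu\beta/\kappa)$ exits. For $\Lambda\ge\beta$, the bit length of $U$ stays polynomial in $\Lambda$, and the total slack is at most $\delta\Lambda^{O(\log\nu)}$.

Choose $\delta=\eps\Lambda^{-\Theta(\log\nu)}$ so that $\delta\le\kappa$ and both the total slack and $4\nu^2\delta$ are at most $\eps/4$. Then $\log(M/\delta)=O(\beta+\log\nu\log\Lambda)$. Hence \eqref{eq:par} holds when $\Lambda$ is a power of two of the order of a sufficiently large constant times $\beta$. Lemma \ref{lem:bits} gives the running time.

By Proposition \ref{prop:descend}, during each call $U$ moves along a continuous path $U(t)$ on which $F_i\ge\eps/4$ for all $i\in\mathcal F$. Let $U^*\in\mathcal S$ be below $U(t)$ at the start of the call. The set of times at which $U^*\le U(t)$ is closed. At any such time, $U_i^*<U_i(t)$ for all $i\in\mathcal F$, since equality would give $F_i(U(t))\le F_i(U^*)\le0$. The other coordinates are constant, so this set of times is also open. Thus $U\ge U^*$ throughout. This proves statement 1 and justifies the negative answer.

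At termination, $\eps/4\le F_i(\hat U)\le\eps/2+4\nu^2\delta\le\eps$ on $\mathcal F$. Outside $\mathcal F$, we have $\hat U_i=U_i^{max}$ and $F_i(\hat U)\le\eps$. This is statement 2.
\end{proof}

\begin{remark}\textbf{(Other load models).}
The proof uses the term $b_i-p_i/U_i$ only through three properties. It is real on the real axis and holomorphic on the discs $|z-U_i|<U_i/2$ with $U_i\in[U_i^{min},U_i^{max}]$. It is bounded there by $2^{\poly(\beta)}$. It can be evaluated in polynomial time. Theorem \ref{thm:main} thus holds for any device curves with these properties, such as exponential loads with bounded exponents. The test that frees a node then only has to distinguish $F_i>\eps/2$ from $F_i\le\eps$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Up to a tolerance given in binary, solvability of DC power flow with arbitrary ZIP loads can be decided in quasi-polynomial time. This approximate problem is therefore not NP-hard, unless all of NP admits quasi-polynomial algorithms. For the secondary layer without operational limits, realizability and optimal tracking in the maximum norm have this complexity, whereas Euclidean tracking is NP-hard.

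These are worst-case complexity results. The constant in the exponent is large, and the algorithm has not been implemented. The tolerance concerns power mismatch, not distance to an exact solution, and we do not treat $\eps=0$. Corollary \ref{cor:lim} does not cover positive minimum powers, or exact tracking within voltage limits. Whether the exponent $O(\log\nu)$ can be replaced by a constant remains open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

Put $h_t=s_{t+1}-s_t$ and $D=2\Lambda$. Let $f[z_0,\dots,z_k]$ denote a divided difference, and let $\tilde f$ be the Taylor polynomial of $f$ of degree $D$ at $0$. If the nonconstant Taylor coefficients of $f$ are bounded by $C$, then $|f'-\tilde f'|\le C4^{-D}$ for $|z|\le2\kappa$.

The slopes $\lambda_t=u_t/h_t=\psi_t[s_t,s_{t+1}]$ lie in $[\delta,2M]$. We first split the indices into $O(\Lambda^2)$ runs on which the slope is nearly constant, and then count within each run.

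\medskip\noindent\textit{A linear recursion.} Let $k_t=(\psi_{t+1}-\psi_t)/u_t$, so that $|k_t|\le6$ on $\mathbb D$. Then
\begin{equation}\label{eq:volt}
\lambda_t=\psi_0[s_t,s_{t+1}]+\sum_{\tau<t}h_\tau k_\tau[s_t,s_{t+1}]\lambda_\tau .
\end{equation}
For a real polynomial $\chi_0$ of degree at most $D$, define
\[
o_t(\chi_0)=\chi_t[s_t,s_{t+1}],\qquad\chi_{t+1}=\chi_t+h_t\,o_t(\chi_0)\,\tilde k_t .
\]
The sequence $o_t$ is linear in $\chi_0$. It satisfies \eqref{eq:volt} with $\chi_0$ and $\tilde k_\tau$ in place of $\psi_0$ and $k_\tau$. Since $|\tilde k_\tau'|\le7$ on $[0,\kappa]$, the sum in that equation is an operator of norm at most $7\kappa\le1/100$ in the supremum norm. It follows that
\[
|o_t(\tilde\psi_0)-\lambda_t|\le2M4^{-D}\le\lambda_t/8,\qquad|o_t(z)-1|\le1/50 .
\]
Hence, for every level $\ell>0$,
\begin{equation}\label{eq:sign}
o_t(\tilde\psi_0-\ell z)>0\ \text{ if }\lambda_t\ge2\ell,\qquad o_t(\tilde\psi_0-\ell z)<0\ \text{ if }\lambda_t\le\ell/2 .
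\end{equation}

\medskip\noindent\textit{Sign changes.} We claim that every sequence $o_t(\chi_0)$ has fewer than $D$ sign changes, zeros being ignored. Extend $(s_t)$ by $D+1$ increasing points of $(\kappa,2\kappa]$. Put $y_j(t)=\chi_t[s_t,\dots,s_{t+j}]$ for $1\le j\le D$, and $y_{D+1}=0$. Then $y_1(t)=o_t$, and the recurrence for divided differences gives
\[
y_j(t+1)=y_j(t)+(s_{t+j+1}-s_t)\,y_{j+1}(t)+h_t\,\tilde k_t[s_{t+1},\dots,s_{t+j+1}]\,y_1(t).
\]
Write this as $y(t+1)=(I+X_t)y(t)$. The matrix $X_t$ has a positive first superdiagonal and vanishes above it.

The divided differences of $\tilde k_t$ that occur are bounded by $6/(1-2\kappa)^{D+1}\le7$. Therefore
\[
\sum_t\|X_t\|_\infty\le2\kappa(D+1)+7\kappa\le1/50 .
\]
The products $\Phi_t=(I+X_{t-1})\cdots(I+X_0)$ thus satisfy $\|\Phi_t-I\|_\infty<1$, and their leading principal minors are positive. So $\Phi_t=\mathsf L_t\mathsf R_t$, where $\mathsf L_t$ is unit lower triangular and $\mathsf R_t$ is upper triangular with positive diagonal. Consider
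\[
B_t:=\mathsf L_{t+1}^{-1}(I+X_t)\mathsf L_t=\mathsf R_{t+1}\mathsf R_t^{-1}.
\]
The first expression shows that $B_t$ agrees with $X_t$ on and above the first superdiagonal. The second shows that $B_t$ is upper triangular with positive diagonal. Hence it is bidiagonal, with positive entries on both diagonals.

The vector $\zeta(t)=\mathsf L_t^{-1}y(t)$ satisfies $\zeta(t+1)=B_t\zeta(t)$ and $\zeta_1=y_1$. After $\zeta_j(t)$ is divided by the positive number $\prod_{\tau<t}(B_\tau)_{jj}$, its increments have the sign of $\zeta_{j+1}(t)$. So $\zeta_j$ has at most one more sign change than $\zeta_{j+1}$. Since $\zeta_D$ has none, the claim follows.

\medskip\noindent\textit{Runs.} Split the indices greedily into maximal consecutive runs on which $\max\lambda_t\le8\min\lambda_t$. Any run but the last, together with the next index, contains slopes with ratio above $8$. For some power of two $\ell\in[\delta,8M]$, it then contains a slope at most $\ell/2$ and a slope at least $2\ell$. By \eqref{eq:sign}, it accounts for a sign change at level $\ell$. These enlarged runs overlap only at endpoints, and there are $O(\Lambda)$ levels. Hence there are $O(\Lambda D)=O(\Lambda^2)$ runs.

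\medskip\noindent\textit{Counting within a run.} Let $t_1$ be the first index of a run and $\lambda$ its least slope. The sum of $u_t$ over the run is at most $8\lambda\kappa$. By Cauchy's estimate, $|\psi_t'-\psi_{t_1}'|\le96\lambda\kappa\le\lambda/100$ for $|z|\le1/2$. The polynomial $P=\tilde\psi_{t_1}'$ therefore satisfies
\[
|\psi_t'-P|\le\lambda/50\qquad\text{for $|z|\le2\kappa$ and all $t$ in the run.}
\]
Choose $\xi_t\in[s_t,s_{t+1}]$ with $\psi_t'(\xi_t)=\lambda_t$. Then $P(\xi_t)\ge0.98\lambda$.

Let $r(\xi)$ be the smaller of $\kappa$ and the distance from $\xi$ to the complex zeros of $P$. Since $|P'|\le3M$ for $|z|\le2\kappa$, we have $r(\xi_t)\ge r_0:=2^{-\Lambda-10}$. For $|z-\xi_t|\le r(\xi_t)/(10D)$, factoring $P$ gives $|P(z)/P(\xi_t)-1|\le e^{1/10}-1$. On this disc, consequently,
\[
|\psi_t'(z)-P(\xi_t)|\le P(\xi_t)/7 .
\]
If $h_t\le r(\xi_t)/(20D)$, the disc contains the disc of radius $r(\xi_t)/(20D)$ about $s_t$. On the smaller disc, $|\psi_t'(z)-\psi_t'(s_t)|\le\psi_t'(s_t)/3$, and so $\rho(\psi_t',s_t)\ge r(\xi_t)/(60D)$. Whether or not $h_t\le r(\xi_t)/(20D)$, every index counted in the lemma thus satisfies
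\[
h_t\ge\gamma\,r(\xi_t)/(60D).
\]
The function $\bar r=\max\{r,r_0\}$ is $1$-Lipschitz. For each counted index,
\[
\int_{s_t}^{s_{t+1}}\frac{d\xi}{\bar r(\xi)}\ge\frac{h_t}{r(\xi_t)+h_t}\ge\frac\gamma{120D}.
\]
As $P$ has fewer than $D$ zeros, $\int_0^\kappa d\xi/\bar r=O(D\log(1/r_0))=O(\Lambda^2)$. Each run therefore contains $O(\Lambda^3/\gamma)$ counted indices, and the total is $O(\Lambda^5/\gamma)$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}\label{app:hard}

We reduce from Subset Sum, with positive integers $\alpha_1,\dots,\alpha_k$ of sum $\Sigma$ and target $B\in[1,\Sigma]$. Let $\eta=(10\Sigma)^{-C}$ for a large constant $C$. We write $O^*(\eta)$ for a quantity bounded by $\eta$ times a fixed polynomial in $\Sigma$. Choose rationals $g_i\ge1$ with $|g_i-\sqrt{\alpha_i}|\le\eta$.

DGU $i$ has reference $0$ and voltage $E_i$, and is joined to load bus $i$ by the conductance $g_i$. That bus has constant current $g_i$ and constant power $-\eta^2$. It is joined to a common load bus $0$ by the conductance $\eta\alpha_i$. Bus $0$ has conductance $\eta$, constant current $\eta B$, and constant power $\eta^3$. With $j_i=g_i(E_i-V_i)$, the equations are
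\[
P_{G,i}=j_i\Big(V_i+\frac{j_i}{g_i}\Big),\qquad j_i=g_i-\frac{\eta^2}{V_i}+\eta\alpha_i(V_i-V_0),\qquad
(\Sigma+1)V_0+\frac{\eta^2}{V_0}=\sum_i\alpha_iV_i-B .
\]

Suppose that $\sum_{i\in S}\alpha_i=B$. Set $V_0=\eta$. For $i\in S$, set $V_i=1+(\Sigma+2)\eta$ and $j_i=g_i+\eta\alpha_iV_i$. For $i\notin S$, set $V_i=\eta^2/(2g_i)$ and $j_i=0$. This is a subsolution for the powers $P_{G,i}=2\sqrt{\alpha_i}+O^*(\eta)$ on $S$ and $P_{G,i}=0$ elsewhere. By Lemma \ref{lem:sub}, $J_2^2\le4B+O^*(\eta)$.

Suppose now that no subset sums to $B$, and take an $\eta^4$-solution with $\|P_G\|_2^2\le4B+1$. It satisfies the equations exactly after the powers are changed by at most $\eta^4$. The constant-power demand at bus $0$ stays positive, so
\[
\sum_i\alpha_iV_i>B+(\Sigma+1)V_0 .
\]
The largest $V_i$ is thus at least $\max\{V_0,1/\Sigma\}$. At that bus, $j_i\ge1/2$, and so $V_i\le2(P_{G,i}+\eta^4)$. All load voltages are therefore $O(\Sigma)$.

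Let $S=\{i\ge1:V_i\ge\eta\}$. For $i\in S$, we have $j_i=\sqrt{\alpha_i}+O^*(\eta)$ and $P_{G,i}=\sqrt{\alpha_i}(1+V_i)+O^*(\eta)$. Moreover, $\sigma:=\sum_{i\in S}\alpha_iV_i\ge B-\eta\Sigma$. Using $(1+V)^2=4V+(V-1)^2$ and the Cauchy--Schwarz inequality,
\[
\|P_G\|_2^2\ge4\sigma+\frac1\Sigma\Big(\sigma-\sum_{i\in S}\alpha_i\Big)^2-O^*(\eta).
\]
The integer $\sum_{i\in S}\alpha_i$ differs from $B$. Hence either $\sigma\ge B+1/2$, or the squared term is at least $1/4$. In both cases, $\|P_G\|_2^2\ge4B+1/(4\Sigma)-O^*(\eta)$. For large $C$, the choice $J=4B+1/(8\Sigma)$ and $\eps=\eta^4$ separates the two cases. \qed

\end{document}
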